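# THE COST OF AN UNKNOWN BAND IN TESTING BANDEDNESS OF GAUSSIAN COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The hypothesis that a covariance matrix has bandwidth at most $k$ leaves the entries inside the band unspecified. We study what these nuisance entries cost for $n$ Gaussian observations in dimension $p$. Separation from the null is measured by a whitened squared Frobenius distance to which each direction contributes at most one. Put $q=p-k-1$ and fix $\epsilon\in(0,1)$. Without eigenvalue restrictions, the minimax separation has order $q/n$ when $q\le(1-\epsilon)n$, and it is larger by the factor $\min\{k+1,n\}$ when $q\ge(1+\epsilon)n$. If the eigenvalues lie in $[1/\kappa,1]$ with $\kappa\ge2$, the factor becomes $\min\{k+1,n,1+\kappa^2/m^5\}$, where $m=\max\{1,n/(k+1)\}$. This last result requires that $q\ge(2+\epsilon)n$ and that $\log q$ be at most a small multiple of $n$. When $k+1$ is at most a small multiple of $n$, a combination of three U-statistics attains this rate without knowledge of $\kappa$.

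## 1. Introduction

A hypothesis about covariance structure usually fixes some entries of the matrix and leaves the others free. In high dimensions the free entries can far outnumber the observations, so their effect on power needs to be understood.

For a fully specified null $\Sigma=B$, the data can be whitened by $B^{-1/2}$. Cai and Ma (2013) showed that, for bounded $p/n$, the smallest uniformly detectable value of $\|B^{-1/2}\Sigma B^{-1/2}-I\|_F^2$ has order $p/n$. Hansen, Ploberger and Tong (2026) obtained a local power envelope for the same problem. Neither result depends on the conditioning of $B$.

Bandedness, which underlies the estimator of Bickel and Levina (2008), is a composite hypothesis. Qiu and Chen (2012) tested it by estimating the sum of squared covariances outside the band. Cai and Jiang (2011) and Xiao and Wu (2013) used the largest standardized entry. Building on He et al. (2021), Wang, Xu and Zheng (2022) combined unbiased estimators $\mathcal U(a)$ of $\sum_{|i-j|>k}\sigma_{ij}^a$ over several orders $a$.

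None of these tests whitens the data, although the null matrices in this literature can be badly conditioned. The moving average $x_j=z_j+z_{j+1}$, simulated by Qiu and Chen, has condition number of order $p^2$. So does Setting 1 of Wang, Xu and Zheng, read with a unit diagonal. The latter authors also point out that their prostate cancer data may violate the spectral assumption of Qiu and Chen, and they test every $k$ up to $p-2$.

We therefore ask whether bandedness can be tested as accurately as if the entries inside the band were known. We have not found this question in the literature. For Gaussian data and the distance (2.1) below, with $q=p-k-1$, we obtain four results.

(i) If $q\le(1-\epsilon)n$, the minimax separation has order $q/n$, however ill-conditioned the matrices are.

(ii) If $q\ge(1+\epsilon)n$ and the spectrum is unrestricted, it has order $(q/n)\min\{k+1,n\}$.

(iii) If $q\ge(2+\epsilon)n$ and $\log q\le c_0n$, we find its order for every bound $\kappa\ge2$ on the condition number. For large $k<n$, the cost starts at $\kappa\asymp(n/k)^{5/2}$.

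(iv) If $q\ge n$ and $k+1\le c_1n$, one test is valid for every positive definite banded null and attains the rates in (ii) and (iii) simultaneously. The unwhitened sum of squares can lose a factor $\kappa^2$ in signal-to-noise ratio.

Several ingredients have precedents. Hall and Jin (2010) exploited dependence to strengthen signals, and Hu and Negahban (2017) inverted local blocks of a sample covariance matrix. Our decomposition into blocks and gaps comes from domain decomposition (Toselli and Widlund, 2005), and its analysis uses the IMS localization formula (Cycon et al., 1987). The lower bound uses incidental parameters in the sense of Neyman and Scott (1948). Verzelen and Gassiat (2018) found a related obstruction in regression with an unknown, unstructured design covariance. Here the obstruction has to be built inside a band that may be much narrower than $n$.

Section 2 presents the tests and their optimality, and Section 3 lists what remains open. All proofs are in the Supplementary Material at the end.

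## 2. New Test Methods

Let $\mathbf x_1,\dots,\mathbf x_n$, $n\ge2$, be independent copies of $\mathbf x\sim N(0,\Sigma)$ with $\Sigma$ positive definite. For an unknown mean, the tests can be applied to $n-1$ orthonormal contrasts. Let $0\le k\le p-2$. Write $\mathcal V_k$ for the symmetric matrices whose $(i,j)$ entry vanishes when $|i-j|>k$, and $\mathcal B_k$ for the positive definite members of $\mathcal V_k$. We test $H_{k,0}:\Sigma\in\mathcal B_k$, and put
$$q=p-k-1,\qquad m=\max\{1,\ n/(k+1)\}.$$

Fix $\alpha\in(0,1/4]$ and $\epsilon\in(0,1)$. Positive constants $c,C,c_0,\dots$, including those implied by $\asymp$, depend only on $\alpha$ and $\epsilon$. A subscript set, as in $\Sigma_J$ or $\Sigma_{\le t}$, selects a principal submatrix or a subvector.

### 2.1 A whitened distance from bandedness

Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Sigma^{-1}B$, and let $h(\mu)=\{(\mu-1)/(\mu+1)\}^2$. Define
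$$D(\Sigma,B)=\|(\Sigma+B)^{-1/2}(\Sigma-B)(\Sigma+B)^{-1/2}\|_F^2=\sum_jh(\mu_j),\qquad D_k(\Sigma)=\inf_{B\in\mathcal B_k}D(\Sigma,B).\tag{2.1}$$
The quantity $D$ is at most $\|B^{-1/2}\Sigma B^{-1/2}-I\|_F^2$, and has the same order when $\Sigma\preceq CB$. Moreover, $\min(1,D)$ has the order of the squared total variation distance between the two normal laws (Devroye, Mehrabian and Reddad, 2018).

For $2\le\kappa<\infty$, let $\mathcal M_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$. Let $\mathcal M_\infty$ contain all positive definite matrices. The *minimax separation* $\rho^*(\kappa)$ is the infimum of those $\rho$ for which some test has level $\alpha$ on $\mathcal B_k\cap\mathcal M_\kappa$ and power at least $1-\alpha$ on $\{\Sigma\in\mathcal M_\kappa:D_k(\Sigma)\ge\rho\}$. We always have $D_k\le4q$ by (S1.2), so a separation of order $q$ is the worst possible.

Our statistics have the form used by Chen and Qin (2010). For a vector-valued function $\psi$ and $N$ observations,
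$$T(\psi)=\frac1{N(N-1)}\sum_{i\ne i'}\langle\psi(\mathbf x_i),\psi(\mathbf x_{i'})\rangle$$
is unbiased for $|\mathrm E\psi|^2$. With $\psi=(x_ix_j)_{j-i>k}$, the statistic $2T(\psi)$ is $\tilde{\mathcal U}(2)$, the known-mean version of $\mathcal U(2)$.

### 2.2 A test based on forward and backward innovations

Suppose that $q\le(1-\epsilon)n$. Let $S$ be the sample second-moment matrix of the first $\lfloor(1-\epsilon/2)n\rfloor$ observations. Factor $S_{\le q}=LL^{\rm T}$ and $S_{>k+1}=UU^{\rm T}$, with $L$ lower triangular and $U$ upper triangular. Put
$$(\hat e_i)_{i\le q}=L^{-1}\mathbf x_{\le q},\qquad(\hat b_j)_{j>k+1}=U^{-1}\mathbf x_{>k+1},\qquad\psi=(\hat e_i\hat b_j)_{j-i>k}.$$
Compute $T(\psi)$ from the remaining observations. Let $I_t=\{j:j\le t\text{ or }j>t+k\}$. The *innovation test* rejects if $T(\psi)>C_1q/n$, or if one of the inequalities
$$S_{I_t}\succeq a^{-2}(S_{\le t}\oplus S_{>t+k}),\qquad1\le t\le q,\tag{2.2}$$
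fails.

**Proposition 1.** *Let $q\le(1-\epsilon)n$ and $n\ge C$. For suitable constants $a$ and $C_1$, the innovation test has level $\alpha$ on $\mathcal B_k$. Its power is at least $1-\alpha$ whenever $D_k(\Sigma)\ge Cq/n$.*

### 2.3 An adaptive test based on three U-statistics

Suppose now that $q\ge n$ and $k+1\le n/300$. Put $d=\lfloor n/100\rfloor$. Divide $\{1,\dots,p\}$ into consecutive intervals
$$J_1,G_1,J_2,\dots,G_{b-1},J_b,\qquad d\le|J_i|\le3d,\quad|G_i|=k.$$
Then $b\asymp q/n$. We call the $G_i$ *gaps*. Let $K_i=J_i\cup G_i\cup J_{i+1}$ and $W_i=K_{i-1}\cup K_i$, where intervals with an index out of range are empty.

For each interval $f$, define a $p\times|f|$ matrix $Z_f=Z_f(\Sigma)$ by
$$Z_{J_i}^{\rm T}\mathbf x=\Sigma_{J_i}^{-1/2}\mathbf x_{J_i},\qquad Z_{G_i}^{\rm T}\mathbf x=V_i^{-1/2}\{\mathbf x_{G_i}-\mathrm E(\mathbf x_{G_i}\mid\mathbf x_{J_i},\mathbf x_{J_{i+1}})\},$$
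where $V_i$ is the covariance matrix of the residual in braces. Thus $Z_f^{\rm T}\Sigma Z_f=I$.

Take four disjoint subsamples of size $N=\lfloor n/4\rfloor$. The first three give second-moment matrices $S^{(0)},S^{(1)},S^{(2)}$. Since $|W_i|\le N/2$, these are invertible on each $W_i$, and we can set
$$Q_f=\big(Z_f(S^{(1)}),\ Z_f(S^{(2)})\big).$$
For symmetric $X$, let $\mathcal F_i(X)=X_{W_i}-A$, padded with zeros, where $A$ is the symmetric $k$-banded matrix minimizing
$$\|(S^{(0)}_{W_i})^{-1/2}(X_{W_i}-A)(S^{(0)}_{W_i})^{-1/2}\|_F.$$
The map $\mathcal F_i$ is linear and vanishes on $\mathcal V_k$. Each ordered pair $(f,g)$ of intervals is assigned a map $\mathcal F_{fg}$.

- If $f=g$ is a gap, then $\mathcal F_{fg}=0$.
- Any other pair with $f,g\in\{G_{i-1},J_i,G_i\}$ is *linked by $J_i$*, and $\mathcal F_{fg}=\mathcal F_i$.
- The remaining pairs are *separated*, and $\mathcal F_{fg}$ is the identity. For these pairs, the supports of $Z_f$ and $Z_g$ are more than $k$ apart.

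For $j=0,1,2$, let $\psi_j$ collect the entries of $Q_f^{\rm T}\mathcal F_{fg}(\mathbf x\mathbf x^{\rm T})Q_g$ over the pairs in which exactly $j$ members are gaps. Compute $T(\psi_j)$ from the fourth subsample. The *block test* rejects if
$$T(\psi_j)>C_1\nu_j\quad\text{for some }j\in\{0,1,2\},\qquad\nu_j=b\,m^{-j/2}.$$

**Proposition 2.** *There are constants $c_1$ and $C_1$ such that the following holds when $q\ge n$ and $k+1\le c_1n$. The block test has level $\alpha$ on $\mathcal B_k$. For every $2\le\kappa\le\infty$, its power is at least $1-\alpha$ at each $\Sigma\in\mathcal M_\kappa$ with*
$$D_k(\Sigma)\ge C\,\frac qn\min\Big\{k+1,\ 1+\frac{\kappa^2}{m^5}\Big\}.$$

### 2.4 Power analysis and optimality

**Theorem 1.**

*(i) If $q\le(1-\epsilon)n$, then $\rho^*(\kappa)\asymp q/n$ for all $2\le\kappa\le\infty$.*

*(ii) If $q\ge(1+\epsilon)n$, then $\rho^*(\infty)\asymp(q/n)\min\{k+1,n\}$.*

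**Theorem 2.** *There is a constant $c_0$ such that, if $q\ge(2+\epsilon)n$ and $\log q\le c_0n$, then for all $2\le\kappa<\infty$,*
$$\rho^*(\kappa)\asymp\frac qn\min\Big\{k+1,\ n,\ 1+\frac{\kappa^2}{m^5}\Big\}.$$
*The upper bound needs only $q\ge n$.*

**Remark 1.** For $k<n$, the rate in Theorem 1(ii) has the order of the number of entries inside the band divided by $n$. As $q/n$ moves from $1-\epsilon$ to $1+\epsilon$, the separation rises from order one to order $k+1$. The prostate cancer data have $p=218$ and group sizes 157 and 167, so the hypotheses examined by Wang, Xu and Zheng fall on both sides of $q=n$.

**Remark 2.** In Theorem 2 the band costs only a constant factor up to $\kappa\asymp m^{5/2}$, and its full cost is reached at $\kappa\asymp m^2\sqrt n$. The inverse of a banded matrix decays over a distance of order at most $k\sqrt\kappa$ (Demko, Moss and Smith, 1984). This distance can reach $n$ already at $\kappa\asymp m^2$, so the rate $q/n$ persists beyond the range of local whitening. The reason is that the directions missed by local whitening are carried by about $q/m$ gap residuals, whose U-statistic has a correspondingly small variance.

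**Remark 3.** Let $k\ge1$, $q\ge4$, $\kappa\ge8$, and let $p$ be even. Take $x_{2j-1},x_{2j}=z_j/2\pm\zeta_j/\sqrt\kappa$ with independent standard normal $z_j,\zeta_j$. Under the alternative, give the first and the last $\lfloor q/4\rfloor$ of the $\zeta_j$ cross-covariance $\tau I$, where $0<\tau\le1/2$. Then $\Sigma\in\mathcal M_\kappa$ and $D_k\asymp q\tau^2$. The mean of $\tilde{\mathcal U}(2)$ has order $D_k/\kappa^2$, and its null standard deviation has order $q/n$. Its signal-to-noise ratio is therefore small unless $D_k\gtrsim\kappa^2q/n$. Under the conditions of Proposition 2, the block test needs only $D_k\gtrsim q/n$ for all $\kappa\le m^{5/2}$. For $k+1>c_1n$, in contrast, the proof of Theorem 2 shows that $\tilde{\mathcal U}(2)$ is rate optimal.

**Remark 4.** Each alternative in our lower bounds satisfies $B/2\preceq\Sigma\preceq3B/2$ for some $B\in\mathcal B_k$. The cost of the band is thus not caused by the boundedness of $h$. The lower bounds also hold with $\|B^{-1/2}\Sigma B^{-1/2}-I\|_F^2$ in place of $D$.

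## 3. Discussion

The lower bounds rest on one mechanism. In a moving average with a unit root, a long sum of coordinates can have very small variance. The band has room for unknown coefficients in this sum, and once there are more than $n$ of them the sum cannot be reconstructed from the data. Dependence carried by such sums is then hidden.

Some cases are not settled. Theorem 1 excludes $q/n\to1$. For finite $\kappa$ and $n<q\le2n$, we have not shown that the upper bound of Theorem 2 is sharp. The proofs use normality. The critical values are specified only up to constants, and we report no numerical study, so practical calibration remains to be developed.

## Supplementary Material

### S1. Preliminary lemmas

Let $s_{\min}$ and $s_{\max}$ be the extreme singular values of an $N\times r$ standard Gaussian matrix, $r\le N$. By Davidson and Szarek (2001, Theorem II.13), each of the events
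$$s_{\max}>\sqrt N+\sqrt r+y,\qquad s_{\min}<\sqrt N-\sqrt r-y\tag{S1.1}$$
has probability at most $e^{-y^2/2}$. For $N-r\ge4$ and $y\ge1$, Halko, Martinsson and Tropp (2011, Proposition 10.4) give
$$P\{s_{\min}^{-1}\ge ey\sqrt N/(N-r+1)\}\le y^{-(N-r+1)}.$$
Hence $\max(s_{\max}^2/N,N/s_{\min}^2)$ has a uniformly bounded sixth moment when $r\le N/2$ and $N\ge30$.

**Lemma 1.**

*(i) Let $A\in\mathcal V_k$, and suppose that $Z^{\rm T}\Sigma Z$ has at least $p-s$ eigenvalues not smaller than $a>0$. Then*
$$D_k(\Sigma)\le4s+3a^{-2}\|Z^{\rm T}(\Sigma-A)Z\|_F^2.$$

*(ii) If, for some $t$, at least $r$ canonical correlations between $\mathbf x_{\le t}$ and $\mathbf x_{>t+k}$ are not smaller than $\tau>0$, then $D_k(\Sigma)\ge r\tau^2/50$.*

*Proof.* (i) Restricting $Z$ to the relevant eigenvectors and rescaling, we may assume that $Z^{\rm T}\Sigma Z=I_{p-s}$ and $a=1$. Put $t=\|I-Z^{\rm T}AZ\|_F^2$. By continuity we may also assume that all leading minors of $A$ are nonzero. Then $A=L\Lambda L^{\rm T}$, with $\Lambda$ diagonal and $L$ unit lower triangular of bandwidth $k$.

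The matrix $Z^{\rm T}AZ$ has at most $t$ nonpositive eigenvalues, so $\Lambda$ has at most $s+t$ negative entries. Thus $B=L|\Lambda|L^{\rm T}$ lies in $\mathcal B_k$, and $B-A$ has rank at most $s+t$.

The subspace $\operatorname{range}(Z)\cap\ker(B-A)$ has codimension at most $2s+t$. On it, the eigenvalues $\mu_j'$ of $B$ relative to $\Sigma$ satisfy $\sum h(\mu'_j)\le\sum(\mu_j'-1)^2\le t$. Now $h$ is the sum of a nondecreasing and a nonincreasing function, both with values in $[0,1]$. Applying Cauchy interlacing to each gives $D(\Sigma,B)\le2(2s+t)+t$.

(ii) There are linear maps $u\mapsto w_1,w_2$ from $\mathbb R^r$ to vectors supported on $\{j\le t\}$ and $\{j>t+k\}$, respectively, with $w_i^{\rm T}\Sigma w_i=|u|^2$ and $w_1^{\rm T}\Sigma w_2\ge\tau|u|^2$. The quadratic form of any $B\in\mathcal B_k$ takes the same value at $w_1+w_2$ and $w_1-w_2$.

Suppose that fewer than $r/2$ of the $\mu_j$ lie outside $[1-\tau/2,1+\tau/2]$. Then, for some $u\ne0$, both vectors lie in the span of the other eigenvectors of $\Sigma^{-1}B$. This forces $(1-\tau/2)(1+\tau)\le(1+\tau/2)(1-\tau)$, which is false. So at least $r/2$ eigenvalues have $h(\mu_j)\ge\tau^2/25$. ∎

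In part (i), let $A$ be the band of $\Sigma$. Taking $Z$ to whiten the first $k+1$ coordinates, and then taking $Z=I$, gives
$$D_k(\Sigma)\le4q,\qquad D_k(\Sigma)\le6\kappa^2\sum_{j-i>k}\sigma_{ij}^2\quad(\Sigma\in\mathcal M_\kappa).\tag{S1.2}$$

**Lemma 2.** *Put $\theta=|\mathrm E\psi|^2$ and $v(\psi)=\|\operatorname{cov}\psi\|_F$.*

*(i) $\operatorname{var}T(\psi)\le4\{v(\psi)/N\}^2+4\theta\,v(\psi)/N$.*

*(ii) If $\psi=(\psi',\psi'')$, then $v(\psi)\le v(\psi')+v(\psi'')$.*

*(iii) If $(\mathbf y,\mathbf z)$ is centered Gaussian, the covariance operator of $\mathbf y\mathbf z^{\rm T}$ is at most $2\operatorname{cov}\mathbf y\otimes\operatorname{cov}\mathbf z$. In particular, $v(\psi)\le2\|\operatorname{cov}\mathbf y\|_F\|\operatorname{cov}\mathbf z\|_F$ for any subcollection $\psi$ of its entries.*

*Proof.* With $\mathcal C=\operatorname{cov}\psi$, the Hoeffding decomposition gives
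$$\operatorname{var}T=\frac{2\|\mathcal C\|_F^2}{N(N-1)}+\frac4N\langle\mathrm E\psi,\mathcal C\,\mathrm E\psi\rangle,$$
which proves (i). For (ii), write $\mathcal C=PP^{\rm T}$, where $P$ has row blocks $P_1,P_2$. Then $\|\mathcal C\|_F=\|P_1^{\rm T}P_1+P_2^{\rm T}P_2\|_F$, and the triangle inequality applies. For (iii), write $\mathbf y=P_1\mathbf g$ and $\mathbf z=P_2\mathbf g$ with $\mathbf g$ standard normal. Then $\operatorname{var}(\mathbf y^{\rm T}X\mathbf z)\le2\|P_1^{\rm T}XP_2\|_F^2$ for every $X$. ∎

**Lemma 3.** *Let $P_0$ be the law of $n$ observations from $N(0,I_{2r})$. Let $P_1$ be their law when the two halves have cross-covariance $\tau O$, averaged over all $r\times r$ permutation matrices $O$. If $n\tau^2\le1/100$, then $\mathrm{TV}(P_0,P_1)\le1/8$.*

*Proof.* Gaussian integration gives
$$1+\chi^2(P_1,P_0)=\mathrm E\det(I-\tau^2O)^{-n}=\mathrm E\prod_l(1+y_l)^{N_l}.$$
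Here $N_l$ counts the cycles of length $l$ in a uniform permutation, and $y_l=(1-\tau^{2l})^{-n}-1\le2n\tau^{2l}$. Counting disjoint cycles gives $\mathrm E\prod_l\binom{N_l}{j_l}\le\prod_ll^{-j_l}/j_l!$. By the binomial theorem, the right side of the display is at most $\exp(\sum_ly_l/l)\le e^{0.04}$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}/2$. ∎

### S2. Proof of Proposition 1

Each $I_t$ has $q+1$ elements. By (S1.1), there is a constant $a$ such that, with probability at least $1-2qe^{-cn}\ge1-\alpha/2$,
$$a^{-1}\Sigma_{I_t}\preceq S_{I_t}\preceq a\Sigma_{I_t},\qquad1\le t\le q.$$
Condition on such an $S$. Lemma 2(iii) gives $v(\psi)\le2a^2q$.

Under the null, (2.2) holds. Also $\mathrm E\psi=0$, because $\hat e_i$ is a function of $\mathbf x_{\le i}$ and $\hat b_j$ is a function of $\mathbf x_{\ge j}$. The level follows from Lemma 2(i) and Chebyshev's inequality.

For the power, the same inequality shows that the test rejects with conditional probability at least $1-\alpha/2$ if $\theta=|\mathrm E\psi|^2\ge Cq/n$. It is therefore enough to prove that (2.2) implies $D_k(\Sigma)\le C\theta$.

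Consider matrices $F$ with rows $i\le q$ and columns $j>k+1$ such that $F_{ij}=\sigma_{ij}$ for $j-i>k$. By triangularity, the entries of $L^{-1}FU^{-\rm T}$ with $j-i>k$ equal $\mathrm E\hat e_i\hat b_j$, and the other entries can be made arbitrary. Hence
$$\theta=\min_F\operatorname{tr}(S_{\le q}^{-1}FS_{>k+1}^{-1}F^{\rm T}).$$
Let $e_i$, $b_j$ and $\theta^*$ be the corresponding quantities with $\Sigma$ in place of $S$. The display gives $\theta\ge a^{-2}\theta^*$.

Put $v_i=\operatorname{var}(x_i\mid\mathbf x_{<i})$ and $\tilde v_i=\operatorname{var}(x_i\mid\mathbf x_{<i},\mathbf x_{>i+k})$. These agree for $i>q$. For $i\le q$, with $\mathbf c_i=\operatorname{cov}(\mathbf x_{>i+k},e_i)$,
$$1-\tilde v_i/v_i=\mathbf c_i^{\rm T}\operatorname{cov}(\mathbf x_{>i+k}\mid\mathbf x_{<i})^{-1}\mathbf c_i.$$
By (2.2), $\Sigma_{I_i}\succeq a^{-4}(\Sigma_{\le i}\oplus\Sigma_{>i+k})$. Schur complements are monotone, so $\tilde v_i\ge a^{-4}v_i$ and $\operatorname{cov}(\mathbf x_{>i+k}\mid\mathbf x_{<i})\succeq a^{-4}\Sigma_{>i+k}$. Therefore
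$$\log\frac{v_i}{\tilde v_i}\le\frac{v_i}{\tilde v_i}\Big(1-\frac{\tilde v_i}{v_i}\Big)\le a^8\,\mathbf c_i^{\rm T}\Sigma_{>i+k}^{-1}\mathbf c_i=a^8\sum_{j>i+k}(\mathrm Ee_ib_j)^2.$$

We now use the dual likelihood fit of Kauermann (1996), written in Cholesky form. Let $\mathbf l_i$ be the covariance of $\mathbf x$ with the standardized residual of $x_i$ on $(\mathbf x_{<i},\mathbf x_{>i+k})$. This vector is supported on $[i,i+k]$, its $i$th entry is $\tilde v_i^{1/2}$, and $\mathbf l_i^{\rm T}\Sigma^{-1}\mathbf l_i=1$. So $B=\sum_i\mathbf l_i\mathbf l_i^{\rm T}$ belongs to $\mathcal B_k$, with $\operatorname{tr}(\Sigma^{-1}B)=p$ and $\det(\Sigma^{-1}B)=\prod_i\tilde v_i/v_i$. Since $h(\mu)\le2(\sqrt\mu-1)^2\le2(\mu-1-\log\mu)$,
$$D_k(\Sigma)\le2\sum_i\log(v_i/\tilde v_i)\le2a^8\theta^*\le2a^{10}\theta.\qquad∎$$

### S3. Proof of Proposition 2

Summing over the ordered pairs with exactly $j$ gaps, put
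$$\theta_j=\sum\|Q_f^{\rm T}\mathcal F_{fg}(\Sigma)Q_g\|_F^2,\qquad\theta_j^*=\sum\|Z_f^{\rm T}\mathcal F_{fg}(\Sigma)Z_g\|_F^2.$$
Thus $\theta_j$ is the mean of $T(\psi_j)$ given the first three subsamples. Let $\omega=\max_j\theta_j/\nu_j$ and $\omega^*=\max_j\theta_j^*/\nu_j$.

**Step 1: variances and level.** Let $\xi_i\ge1$ be the smallest number with $\xi_i^{-1}\Sigma_{W_i}\preceq S^{(l)}_{W_i}\preceq\xi_i\Sigma_{W_i}$ for $l=0,1,2$. By Section S1 and Markov's inequality, $\sum_i\xi_i^6\le Cb$ with probability at least $1-\alpha/4$. In this step we condition on three subsamples with this property.

Consider a pair linked by $J_i$, and put $S=S^{(0)}_{W_i}$ and $\tilde{\mathbf x}=S^{-1/2}\mathbf x_{W_i}$. With $Q_f$ and $Q_g$ restricted to the rows in $W_i$, the pair contributes
$$(S^{1/2}Q_f)^{\rm T}\,\Pi(\tilde{\mathbf x}\tilde{\mathbf x}^{\rm T})\,(S^{1/2}Q_g),$$
where $\Pi$ is an orthogonal projection. We have $\operatorname{cov}\tilde{\mathbf x}\preceq\xi_iI$ and $\|S^{1/2}Q_f\|^2\le2\xi_i^2$. By Lemma 2(iii), the contribution has covariance at most $8\xi_i^6I$. Its dimension is $4|f||g|$, so its value of $v$ is at most $C\xi_i^6nm^{-j/2}$. By Lemma 2(ii), all linked pairs together contribute at most $Cn\nu_j$ to $v(\psi_j)$.

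The separated pairs contribute entries of $\mathbf y\mathbf y^{\rm T}$, $\mathbf y\mathbf z^{\rm T}$, $\mathbf z\mathbf y^{\rm T}$ and $\mathbf z\mathbf z^{\rm T}$, where $\mathbf y=(Q_{J_i}^{\rm T}\mathbf x)_i$ and $\mathbf z=(Q_{G_i}^{\rm T}\mathbf x)_i$. Treating the separated blocks of their covariance matrices apart from the others gives
$$\|\operatorname{cov}\mathbf y\|_F^2\le Cn\sum_i\xi_i^2+\theta_0,\qquad\|\operatorname{cov}\mathbf z\|_F^2\le Ck\sum_i\xi_i^2+\theta_2.$$
Since $k\le n/m$ and $\nu_1^2=\nu_0\nu_2$, Lemma 2 yields
$$v(\psi_j)/N\le C\nu_j(1+\omega/n),\qquad j=0,1,2.$$

Under the null, $\omega=0$. Chebyshev's inequality then gives level $\alpha$ for large $C_1$. Under any $\Sigma$ with $\omega>2C_1$, apply Chebyshev's inequality to the index $j$ attaining $\omega$. The conditional probability of acceptance is at most
$$C(\omega^{-1}+n^{-1}).\tag{S3.1}$$

**Step 2: estimation preserves the signal.** We show that, given $S^{(0)}$,
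$$P(\omega<c\,\omega^*)\le\alpha/4.\tag{S3.2}$$
We use the following fact. If $Y_l\ge0$, $a_l\ge0$ and $P(Y_l<\eta a_l)\le\delta$ for all $l$, then
$$P\Big(\sum Y_l<\frac\eta2\sum a_l\Big)\le2\delta.\tag{S3.3}$$
This is Markov's inequality for $\sum a_l1\{Y_l<\eta a_l\}$, and needs no independence.

Let $\hat Z_f=Z_f(S^{(1)})$. We claim that, uniformly in $f$, $\Sigma$ and the fixed matrix $X$,
$$P(\|\hat Z_f^{\rm T}X\|_F^2<\eta\|Z_f^{\rm T}X\|_F^2)\to0\quad\text{as }\eta\to0.\tag{S3.4}$$
Let $\zeta=\|\Sigma_{W_i}^{-1/2}S^{(1)}_{W_i}\Sigma_{W_i}^{-1/2}\|$, which is uniformly bounded in probability. For $f=J_i$ we have $\|\hat Z_f^{\rm T}X\|_F^2\ge\zeta^{-1}\|Z_f^{\rm T}X\|_F^2$, and the claim follows.

For $f=G_i$, write $Z_f=RV_i^{-1/2}$ and $\hat Z_f=\hat R\hat V_i^{-1/2}$. Since $\hat V_i\preceq\zeta V_i$,
$$\|\hat Z_f^{\rm T}X\|_F^2\ge\zeta^{-1}\|V_i^{-1/2}\hat R^{\rm T}X\|_F^2.$$
Given the regressors, the least squares estimate $\hat R$ is Gaussian with mean $R$. A normal variable $Y$ of any variance satisfies $P(|Y|<\eta|\mathrm EY|)\le\eta$ for $\eta\le1/2$, because its density on that interval is at most $1/(2|\mathrm EY|)$. Applying this to each entry and using (S3.3) proves (S3.4).

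Apply (S3.4) to $Z_g(S^{(2)})$ and then, by independence, to $Z_f(S^{(1)})$. It follows that each term of $\theta_j$ is at least a small constant multiple of the corresponding term of $\theta_j^*$, except with probability $\alpha/8$. Now (S3.3), for the index $j$ attaining $\omega^*$, proves (S3.2).

**Step 3: joining the local fits.** This step and the next are deterministic. Write $\mathcal F_i(\Sigma)=\Sigma_{W_i}-A^{(i)}$. We construct one matrix $A\in\mathcal V_k$.

A position inside the band either has both indices in one gap, or meets exactly one of the $J_i$. In the second case, copy its entry from $A^{(i)}$. Then choose each block $A_{G_i}$ so that $Z_{G_i}^{\rm T}AZ_{G_i}=I$. This is possible because $Z_{G_i}$ equals $V_i^{-1/2}$ on the rows in $G_i$ and vanishes on the other gaps.

If $(f,g)$ is linked by $J_i$, every position inside the band that enters $Z_f^{\rm T}AZ_g$ has an index in $J_i$. If $(f,g)$ is separated, then $Z_f^{\rm T}AZ_g=0$. So $F=\Sigma-A$ satisfies
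$$Z_f^{\rm T}FZ_g=Z_f^{\rm T}\mathcal F_{fg}(\Sigma)Z_g\quad\text{for all }f,g.\tag{S3.5}$$

Take $Z=(Z_{J_1},\dots,Z_{J_b})$. Then $\|Z^{\rm T}FZ\|_F^2=\theta_0^*$ and $\|Z^{\rm T}\Sigma Z-I\|_F^2\le\theta_0^*$. Lemma 1(i), with $a=1/2$ and $s=bk+4\theta_0^*$, gives
$$D_k(\Sigma)\le4bk+28\theta_0^*\le C(1+\omega^*)\,b(k+1).\tag{S3.6}$$

**Step 4: the condition number.** Let $k\ge1$ and $\Sigma\in\mathcal M_\kappa$ with $\kappa<\infty$. Put
$$\ell=\lfloor d/(k+1)\rfloor-1\asymp m,\qquad\beta=1-\cos\frac\pi{2\ell}\le\frac C{m^2},\qquad\gamma=1+3\beta\kappa.$$
Now take the invertible matrix $Z=(Z_{J_1},\dots,Z_{J_b},\sqrt\gamma Z_{G_1},\dots,\sqrt\gamma Z_{G_{b-1}})$. By (S3.5),
$$t:=\|Z^{\rm T}FZ\|_F^2=\theta_0^*+\gamma\theta_1^*+\gamma^2\theta_2^*.$$
Write $w=Z\mathbf a$ and $\mathbf a=(\mathbf u,\mathbf v)$, where $\mathbf v=(\mathbf v_i)_i$ collects the gap coordinates. We say that an inequality holds *off $s$ directions* if it holds on a subspace of codimension at most $s$. For symmetric $X$ with $\|X\|_F^2\le t$, we have $|\mathbf a^{\rm T}X\mathbf a|\le\eta|\mathbf a|^2$ off $t/\eta^2$ directions.

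We first bound $\mathbf u$. In $Z^{\rm T}\Sigma Z$, the $(J_i,J_i)$ blocks are identities. The blocks pairing $J_i$ with an adjacent gap vanish, since residuals are orthogonal to regressors. The submatrix indexed by the gaps is positive semidefinite. All other blocks are separated and agree with those of $Z^{\rm T}FZ$. Hence, off $36t$ directions,
$$|\mathbf u|^2\le w^{\rm T}\Sigma w+|\mathbf a|^2/6.\tag{S3.7}$$

To bound $\mathbf v$, divide each $J_i$ into consecutive cells numbered $l=0,\dots,\ell$, each of length at least $k+1$. Define diagonal matrices $\chi_0,\dots,\chi_b$ as follows. The matrix $\chi_i$ equals $\sin\{\pi l/(2\ell)\}$ on cell $l$ of $J_i$, one on $G_i$, $\cos\{\pi l/(2\ell)\}$ on cell $l$ of $J_{i+1}$, and zero elsewhere. Let $\mathcal T(X)=\sum_i\chi_iX\chi_i$.

The vector $\chi_iw$ is supported on $K_i$ and equals $\sqrt\gamma V_i^{-1/2}\mathbf v_i$ on $G_i$. By the variational description of the Schur complement $V_i$, its $\Sigma$-quadratic form is at least $\gamma|\mathbf v_i|^2$. Thus
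$$\gamma|\mathbf v|^2\le w^{\rm T}\mathcal T(\Sigma)w.\tag{S3.8}$$

Let $\mathcal N(X)$ retain only the entries of $X$ that join adjacent cells of the same $J_i$. Since $A$ is banded, the cosine addition formula gives $\mathcal T(A)=A-\beta\mathcal N(A)$. Substituting $A=\Sigma-F$, we get
$$\mathcal T(\Sigma)=\Sigma-\beta\mathcal N(\Sigma)-F+\beta\mathcal N(F)+\mathcal T(F).\tag{S3.9}$$
We bound the last four terms.

- Since $\Sigma\preceq I$, we have $\|\mathcal N(\Sigma)\|\le2$.
- We have $|w^{\rm T}Fw|\le|\mathbf a|^2/6$ off $36t$ directions.
- Since $\Sigma\preceq I$, we have $\|\mathcal N(F)\|_F^2\le\sum_i\|Z_{J_i}^{\rm T}FZ_{J_i}\|_F^2\le t$. So $w^{\rm T}\mathcal N(F)w\le|w|^2$ off $t$ directions.
- We have $w^{\rm T}\mathcal T(F)w\le w^{\rm T}\mathcal T(\Sigma)w/2$ off $8t$ directions.

To verify the last bound, note that the columns of $Y_i=(Z_{J_i},Z_{G_i},Z_{J_{i+1}})$ span the vectors supported on $K_i$. Put $F_i=Y_i^{\rm T}FY_i$. Then $Y_i^{\rm T}\Sigma Y_i=I+F_i'$, where $F_i'$ retains the two blocks of $F_i$ that pair $J_i$ with $J_{i+1}$. The matrix
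$$Y_i^{\rm T}(\Sigma/2-F)Y_i=I/2-(F_i-F_i'/2)$$
therefore has at most $4\|F_i\|_F^2$ negative eigenvalues, and so does $\chi_i(\Sigma/2-F)\chi_i$. The number of negative eigenvalues is subadditive, and $\sum_i\|F_i\|_F^2\le2t$. This proves the bound.

Insert the four bounds in (S3.9), and use (S3.8) and $|w|^2\le\kappa w^{\rm T}\Sigma w$. Off $45t$ directions,
$$\frac\gamma2|\mathbf v|^2\le w^{\rm T}\Sigma w+3\beta|w|^2+\frac{|\mathbf a|^2}6\le\gamma\,w^{\rm T}\Sigma w+\frac{|\mathbf a|^2}6.$$
Since $\gamma\ge1$, this gives $|\mathbf v|^2\le2w^{\rm T}\Sigma w+|\mathbf a|^2/3$. Adding (S3.7), we obtain $w^{\rm T}\Sigma w\ge|\mathbf a|^2/6$ off $81t$ directions. Lemma 1(i) now yields
$$D_k(\Sigma)\le432t\le432\,\omega^*b\,(1+\gamma/\sqrt m)^2\le C\omega^*b\,(1+\kappa^2/m^5).\tag{S3.10}$$

**Step 5: conclusion.** By (S3.6) and (S3.10), a sufficiently large constant in the assumed separation makes $\omega^*$ exceed any prescribed constant, whatever the value of $S^{(0)}$. For $k=0$ or $\kappa=\infty$, only (S3.6) is needed. Also $n\ge1/c_1$. For small $c_1$, the bound (S3.1) is therefore at most $\alpha/2$ outside the exceptional events of Steps 1 and 2. Each of these events has probability at most $\alpha/4$. ∎

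### S4. Proofs of Theorems 1 and 2

**Upper bounds.** Proposition 1 gives the upper bound in Theorem 1(i) for $n\ge C$, and $D_k\le4q$ gives it for bounded $n$. Let $q\ge n$. If $k+1\le c_1n$, use Proposition 2.

If $k+1>c_1n$, then $m\asymp1$, and the required bound has order $\min(q,\kappa^2q/n)$. The first term follows from (S1.2). For the second, take $\psi=(x_ix_j)_{j-i>k}$. On $\mathcal M_\kappa$, Lemma 2(iii) gives $v(\psi)\le2q$. So the test that rejects for $T(\psi)>C_1q/n$ has level $\alpha$, and has power at least $1-\alpha$ when $\sum_{j-i>k}\sigma_{ij}^2\ge Cq/n$. Apply (S1.2) again.

**The lower bound $q/n$.** Let $r=\lfloor(q+1)/2\rfloor$. Apply Lemma 3 to the first and the last $r$ coordinates, with $\tau=1/(10\sqrt n)$ and all other coordinates independent standard normal. After multiplication by $2/3$, all covariance matrices lie in $\mathcal M_2$. Lemma 1(ii) gives $D_k\ge cq/n$ for each alternative. Since $1/8<1-2\alpha$, we have $\rho^*(\kappa)\ge cq/n$ in all cases.

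This completes Theorem 1(i). It also proves the other lower bounds when $\min(k,n)$ or $\kappa$ is bounded. From now on both exceed a large constant.

**A banded chain.** Put
$$u=\lfloor\min(k,\epsilon n)/8\rfloor,\qquad s=\lfloor\epsilon u/8\rfloor,\qquad M=\lceil(1+\epsilon/8)n/u\rceil.$$
Then $s\asymp u\asymp n/m$, $M\asymp m$, $u+s\le k$ and $M(u+s)+s\le(1+\epsilon/2)n$. A *chain* is a vector $(\mathbf u_1,\mathbf y_1,\dots,\mathbf u_M,\mathbf y_M)$ with
$$\mathbf y_t=A_t\mathbf u_t+\mathbf w_t-\mathbf w_{t-1}+\sqrt\eta\,\boldsymbol\zeta_t,\qquad\mathbf w_0=\mathbf w_M=0.$$
Here $\mathbf u_t\in\mathbb R^u$, $\boldsymbol\zeta_t\in\mathbb R^s$ and $\mathbf w_1,\dots,\mathbf w_{M-1}\in\mathbb R^s$ are independent standard normal vectors, and $0<\eta\le1$. For any matrices $A_t$, the chain has a positive definite covariance matrix of bandwidth at most $u+s$. Its *hidden vector*
$$\bar{\boldsymbol\zeta}=M^{-1/2}\sum_t\boldsymbol\zeta_t=(M\eta)^{-1/2}\sum_t(\mathbf y_t-A_t\mathbf u_t)$$
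is standard normal and is a linear function of the chain.

Give the entries of all the $A_t$ independent $N(0,a^2)$ priors, with $a^2=1/(16M^2u)$. Let $\mathbf U_t$ be the $n\times u$ matrix of observations of $\mathbf u_t$, and let $\mathbf U=(\mathbf U_1,\dots,\mathbf U_M)$. Condition on $\mathbf U$ and integrate over the prior. The $s$ coordinates of $\mathbf y_t-\sqrt\eta\boldsymbol\zeta_t$, each collected over $t$ and the $n$ observations, are then independent $N(0,\mathcal H)$ vectors. For $z=(z_1,\dots,z_M)\in(\mathbb R^n)^M$,
$$z^{\rm T}\mathcal Hz=E_1+a^2E_2,\qquad E_1=\sum_{t<M}|z_{t+1}-z_t|^2,\quad E_2=\sum_t|\mathbf U_t^{\rm T}z_t|^2.$$
Since $Mu\ge n$, the matrix $\mathbf U$ has rank $n$ almost surely. Thus $\mathcal H$ is almost surely positive definite.

**Lower bound in Theorem 1(ii).** Place $g=\lfloor q/\{(1+\epsilon/2)n\}\rfloor$ independent chains, with independent priors, at the start of $\mathbf x$. Let the other coordinates be independent standard normal. This defines a prior on $\mathcal B_k$.

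Put $r=gs\asymp q/m$. Under the alternative, let the $r$ hidden variables have cross-covariance $I_r/2$ with the last $r$ coordinates of $\mathbf x$, and change nothing else. More than $k$ coordinates lie between the chains and these coordinates. By Lemma 1(ii), $D_k\ge r/200$ for all $A_t$ and all $\eta$.

Given the matrices $\mathbf U$, both mixtures are Gaussian. As $\eta\to0$, their covariance matrices converge to the same positive definite limit. By dominated convergence, the total variation distance between the mixtures tends to zero. Hence $\rho^*(\infty)\ge r/200\asymp(q/n)\min\{k+1,n\}$.

**Lower bound in Theorem 2.** We first quantify the positivity of $\mathcal H$. By (S1.1), except with probability $2e^{-cn}$, all singular values of $\mathbf U$ lie in $[c\sqrt n,C\sqrt n]$. Put $\Delta=\sum_{t<M}|z_{t+1}-z_t|\le\sqrt{ME_1}$. In the identity
$$\mathbf U_t^{\rm T}z_1=\mathbf U_t^{\rm T}z_t-\sum_{j<t}\mathbf U_t^{\rm T}(z_{j+1}-z_j),$$
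the terms with a given $j$, stacked over $t$, have norm at most $\|\mathbf U\|\,|z_{j+1}-z_j|$. Therefore $c\sqrt n|z_1|\le\sqrt{E_2}+C\sqrt n\,\Delta$. Since $|z_t|\le|z_1|+\Delta$ and $M/n\le2/u$,
$$|z|^2\le C(ME_2/n+M^2E_1)\le CM^2\,z^{\rm T}\mathcal Hz.$$
So on this event $\mathcal H\succeq\lambda I$, with $\lambda=c/m^2$.

Place $g=\lfloor q/\{(2+\epsilon)n\}\rfloor$ chains at each end of $\mathbf x$, with independent standard normal coordinates between the two groups. There are more than $k$ such coordinates. Put
$$r=gs\asymp q/m,\qquad\eta=192/\kappa,\qquad\tau=\min\{1/2,\ \lambda/(10\eta\sqrt n)\}.$$
Under the null all chains are independent. Under the alternative, the two groups of $r$ hidden variables have cross-covariance $\tau O$, where $O$ is a uniform permutation matrix. By Lemma 1(ii), every alternative has
$$D_k\ge\frac{r\tau^2}{50}\asymp\frac qm\min\Big\{1,\frac{\kappa^2}{m^4n}\Big\}=\frac qn\min\Big\{k+1,\ n,\ \frac{\kappa^2}{m^5}\Big\}.\tag{S4.1}$$

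The matrices $\mathbf U$ have the same law under both mixtures. Condition on values for which $\mathcal H\succeq\lambda I$ in every chain. The responses can then be generated by adding independent $N(0,\mathcal H-\lambda I)$ noise to $n$ observations of $\sqrt\lambda\boldsymbol\zeta_t'+\sqrt\eta\boldsymbol\zeta_t$, where the $\boldsymbol\zeta'_t$ are new independent standard normal vectors. In these observations, only the chain averages distinguish the hypotheses. After standardization, their cross-covariance is $\tau\eta O/(\lambda+\eta)$. By Lemma 3 and the choice of $\tau$, the conditional total variation distance is at most $1/8$.

It remains to check the eigenvalues. When all $A_t=0$, they lie in $[\eta/2,6]$ under both hypotheses. If all $\|A_t\|\le1$, the map that adds $A_t\mathbf u_t$ to each $\mathbf y_t$ has norm at most 2, as does its inverse. The eigenvalues then lie in $[\eta/8,24]$. Dividing the covariance matrices by 24 places them in $\mathcal M_\kappa$ and leaves $D_k$ unchanged.

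By (S1.1), $P(\|A_t\|>1)\le e^{-2M^2u}\le e^{-n}$. There are at most $q$ matrices $A_t$ and at most $q$ chains. For small $c_0$, the exceptional events for the $A_t$ and for the $\mathbf U$ therefore have total probability at most $3qe^{-cn}\le1/20$.

Condition both priors on $\max\|A_t\|\le1$. The resulting mixtures are supported on $\mathcal M_\kappa$, and their total variation distance is at most $1/8+3/20<1-2\alpha$. Together with (S4.1) and the bound $\rho^*(\kappa)\ge cq/n$, this proves Theorem 2. ∎
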